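# The Quartz Rate Is Tight for SAGA with Arbitrary Sampling, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Qu and Richtárik (2019) proved that SAGA with arbitrary sampling attains the rate of the primal-dual method Quartz. We determine how far this guarantee can be improved. For *every* data matrix and *every* proper sampling, no stepsize improves it by more than a factor $O(\log(2/p))$, where $p$ is the smallest inclusion probability. We also construct a sampling for which this logarithmic improvement occurs. The hard problems are weighted ridge regressions with one cone constraint, and the constraint is essential: for some data and samplings, the rate improves by a factor of order $1/p=n^{1/3}$ on all quadratic problems, yet is tight up to a constant once a cone constraint is allowed. The lower bound extends to general bias-correcting random vectors and to the smooth case. There, the vector that minimizes the known complexity bound can be $\Omega(\sqrt n)$ times slower than the default one.

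## 1 Introduction

This paper is about the regularized finite-sum problem
$$\min_{x\in\mathbb R^d}\ P(x):=f(x)+\psi(x),\qquad f(x):=\sum_{i=1}^n\lambda_i\phi_i(A_i^\top x).\tag{1}$$
Here $\lambda_i>0$, the matrices $A_i\in\mathbb R^{d\times m}$ are nonzero, and each loss $\phi_i$ is convex and $1/\gamma$-smooth. In the *composite case*, $\psi$ is proper, closed and $\mu$-strongly convex, so it may encode constraints. In the *smooth case*, $\psi\equiv0$ and $f$ is $\mu$-strongly convex.

### 1.1 Arbitrary sampling and the Quartz rate

A proper sampling is a random set $S\subseteq[n]$ with $p_i:=\mathbb P(i\in S)>0$ for all $i$. Its interaction with the data is usually measured by an expected separable overapproximation (ESO):
$$\mathbb E\Big\|\sum_{i\in S}A_ih_i\Big\|^2\le\sum_{i=1}^np_iv_i\|h_i\|^2\qquad\text{for all }h_i\in\mathbb R^m.\tag{2}$$
Qian et al. (2019) extended SAGA (Defazio et al., 2014) to all proper samplings and named the method SAGA-AS. In the composite case, their Theorem 4.6 gives the iteration complexity
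$$\max_i\Big\{1+\frac1{p_i}+\frac{3v_i\lambda_i}{p_i\mu\gamma}\Big\}\log\frac1\epsilon.\tag{3}$$
Up to constants, this is the rate of Quartz (Qu et al., 2015).

### 1.2 Tightness: what is known and what is not

The ESO rate reappears in the general framework of Hanzely and Richtárik (2019), and the same ESO term governs the bound for L-SVRG in Qian et al. (2021). Gower et al. (2018) and Gazagnadou et al. (2019) refine the analysis of SAGA for particular minibatch schemes. Morin and Giselsson (2020) sharpen it for serial samplings and exhibit instances whose observed rates match their predictions.

Lower bounds for finite sums, such as those of Woodworth and Srebro (2016), Arjevani (2017) and Hannah et al. (2018), choose their own data. They do not say whether (3) is accurate for a prescribed data matrix and a prescribed correlated sampling. We know of no earlier lower bound that answers this question.

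There is reason to doubt (3). A dual method moves in $\mathbb R^{nm}$, so it is natural that (2) ranges over all $h$. A primal method only meets vectors $h$ generated by points of $\mathbb R^d$, and $d$ may be far smaller than $n$.

### 1.3 Contributions

Let $p:=\min_ip_i$. For the default bias-correcting vector, let $V$ be the smallest value of $\max_iv_i\lambda_i/(p_i\gamma)$ allowed by (2). The best form of (3) is then of order $(1/p+V/\mu)\log(1/\epsilon)$.

| Data and sampling | Problems | Factor multiplying $\log(1/\epsilon)$ | Theorem |
|---|---|---|---|
| arbitrary | composite | $\Omega\big(\frac1p+\frac{V}{\mu\log(2/p)}\big)$ | 4.1 |
| harmonic batch | composite | $\Theta\big(\frac{V}{\mu\log(2/p)}\big)$ | 4.2 |
| polynomial design | composite | $\Theta(V/\mu)$ | 4.4 |
| polynomial design | quadratic | $\Theta(pV/\mu)$ | 4.4 |

*Table 1. Worst-case complexity of SAGA-AS with the default vector and the best stepsize. The last three rows assume $\mu\le1$.*

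**Every data matrix, every sampling.** Our main result is that (3) is always tight up to one logarithm. Thus the ESO determines which samplings are good for SAGA on a given dataset, up to that factor. The logarithm cannot be removed.

**Quadratics are not the worst case.** On quadratic problems, SAGA-AS can beat (3) by a polynomial factor, and we find the largest possible order of this gain. In particular, adding a convex constraint can reduce the largest stable stepsize by a factor of order $n^{1/3}$.

**Bias-correcting random vectors.** We extend the lower bound to all such vectors and to the smooth case. Optimizing the known smooth bound over the vector can make the method polynomially slower.

### 1.4 Brief review of related techniques

Mean-square stability of SGD on quadratics is usually studied through a linear operator on second moments (Défossez and Bach, 2015; Mulayoff and Michaeli, 2023). We use that operator for Theorem 4.3, but Theorem 4.4 shows that it cannot yield our lower bound.

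For the lower bound we reverse a sign in the Lyapunov function of Qian et al. (2019), in the spirit of Chetaev's instability theorem. The hard losses come from a semidefinite program, rounded with a Gaussian vector as in Goemans and Williamson (1995). The logarithm arises from dyadic levels, as it does in the converse mixing lemma of Bilu and Linial (2006). The set system in Theorem 4.4 is the polynomial design familiar from Nisan and Wigderson (1994). Theorem 4.2(ii) bounds the estimator's error by recent step lengths, a standard device (see Driggs et al., 2019).

## 2 The Algorithm

### 2.1 SAGA-AS

Replacing $A_i$ by $\sqrt{\lambda_i/\gamma}\,A_i$ and rescaling the losses, we assume from now on that $\lambda_i=\gamma=1$. Write $A=[A_1,\dots,A_n]$.

A *bias-correcting random vector* is a function $\theta_S\in\mathbb R^n$ of $S$ such that the weights $w_i:=\theta_S^i1_{(i\in S)}$ satisfy $\mathbb Ew_i=1$. The *default* vector is $\theta_S^i=1/p_i$. Let $W$ and $I_S$ be the diagonal matrices that multiply block $i$ by $w_i$ and by $1_{(i\in S)}$, respectively.

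Given a stepsize $\alpha>0$, a point $x^0$ and a table $z^0\in\mathbb R^{nm}$, SAGA-AS draws independent copies $S_k$ of $S$ and sets
$$\begin{aligned}
y_i^k&=\nabla\phi_i(A_i^\top x^k),& g^k&=Az^k+AW_k(y^k-z^k),\\
x^{k+1}&=\operatorname{prox}_{\alpha\psi}(x^k-\alpha g^k),\qquad& z^{k+1}&=z^k+I_{S_k}(y^k-z^k).
\end{aligned}$$

### 2.2 Complexity parameters

Matrix norms are spectral unless marked otherwise. Define
$$V:=\max_{\|h\|=1}\mathbb E\|AWh\|^2,\qquad L:=\|A\|^2,\qquad\chi:=\max_ip_i\,\mathbb Ew_i^2,\qquad N:=\Big\lceil\log_2\frac{2\chi}p\Big\rceil.$$
Cauchy–Schwarz gives $\chi\ge1$, with equality for the default vector. Jensen's inequality and $\mathbb Ew_i^2\le\chi/p$ give
$$L\le V\le\chi L/p.\tag{4}$$
For the default vector, (2) is equivalent to $\mathbb E\|AWh\|^2\le\sum_i(v_i/p_i)\|h_i\|^2$. Hence $V\le\max_iv_i/p_i$, with equality for the valid choice $v_i=p_iV$. This agrees with the description of $V$ in Section 1.3.

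**Definition 2.1.** Fix $A,S,\theta,\mu$ and a class of problems (1). Let $r(\alpha)$ be the supremum of
$$\limsup_{k\to\infty}\big(\mathbb E\|x^k-x^*\|^2\big)^{1/k}$$
over the class and over all $(x^0,z^0)$. The *complexity* of SAGA-AS is $\inf_\alpha1/(1-r(\alpha))$, the infimum being over stepsizes with $r(\alpha)<1$. We denote it by $T$ in the composite case and by $T_{\rm sm}$ in the smooth case.

The next bound is essentially the argument of Qian et al. (2019), stated for a general vector $\theta$. All proofs are in the Supplementary Material.

**Proposition 2.2.** Both $T$ and $T_{\rm sm}$ are at most $\max\{2/p,\ 1+8V/\mu\}$.

## 3 Lower Bounds in the Smooth Case

In this section $d\ge2$ and $f=\sum_if_i$, where each $f_i$ is an arbitrary convex $L_i$-smooth function. This corresponds to $A_i=\sqrt{L_i}\,I_d$, so that
$$V=\lambda_{\max}\Big(\big[\sqrt{L_iL_j}\;\mathbb Ew_iw_j\big]_{i,j}\Big).$$

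### 3.1 The governing parameter

**Theorem 3.1.** For all $L_1,\dots,L_n>0$, every proper sampling, every bias-correcting random vector and every $0<\mu\le pV/(3\chi\sqrt N)$,
$$\frac{V}{22000\sqrt\chi\,N\mu}\le T_{\rm sm}\le\frac{9V}\mu.$$

Theorem 3.1 of Qian et al. (2019) has $\max_i\beta_iL_i$ in place of $V$, where $\beta_i=\mathbb E[|S|w_i^2]$. By Cauchy–Schwarz, $V\le\max_i\beta_iL_i$.

### 3.2 The bound-minimizing bias-correcting random vector

Lemma 3.2 of Qian et al. (2019) shows that all the $\beta_i$ are minimized by
$$\theta_C^i=\Big(|C|\sum_{C'\ni i}\frac{\mathbb P(S=C')}{|C'|}\Big)^{-1}.\tag{5}$$
A smaller bound need not mean a faster method.

**Theorem 3.2.** Let $n\ge2$, $0<\mu\le1$, $L_1=1$, and $L_i=1/n$ for $i\ge2$. Let $S=[n]$ with probability $1/2$, and let $S$ be a uniformly random singleton otherwise. Then $T_{\rm sm}\le33/\mu$ for the default vector, whereas $T_{\rm sm}\ge\sqrt n/(5000\mu)$ for the vector (5).

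## 4 Lower Bounds in the Composite Case

### 4.1 Main result

**Theorem 4.1.** Fix any data matrix, any proper sampling, any bias-correcting random vector and any $\mu>0$. Put
$$T_0:=\max\Big\{\frac1p,\ \frac{V}{22000\sqrt\chi\,N\mu}\Big\}.$$
There are three composite problems, with starting points $x^0\ne x^*$ and $z^0=0$, such that for every $\alpha>0$ one of them satisfies
$$\mathbb E\|x^k-x^*\|^2\ge(1-1/T_0)^k\,\|x^0-x^*\|^2\qquad\text{for all }k\ge0.$$
In particular, $T\ge T_0$. In each problem the losses are polynomials of degree at most two, and $\psi$ is $\frac\mu2\|\cdot\|^2$ restricted to $\mathbb R^d$, to a line, or to a circular cone.

Thus at least $(T_0-1)\ln(1/\epsilon)$ iterations are needed to reduce the error by a factor $\epsilon$. For the default vector, $\chi=1$ and $N=\lceil\log_2(2/p)\rceil$, which gives the first row of Table 1.

The proof chooses the curvatures of the losses so that one direction generates a large amount of noise. Without a constraint, the iterates could leave that direction. A cone keeps them near it, and projection onto the cone retains a constant fraction of the second moment of the noise. Large stepsizes then cause divergence, while small ones are slow.

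### 4.2 Sharpness

**Theorem 4.2.** Let $d=m=1$, $n\ge2$ and $0<\mu\le1$.

(i) Let $A_i=1$ for all $i$. With probability $1-1/n$, let $S$ be a uniformly random singleton. Otherwise, include each $i$ independently with probability $i^{-1/2}$. Then $1/n\le p_i\le2/n$, and for the default vector
$$V\ge\frac{n\ln n}4,\qquad T\le\frac{126\,n}\mu.$$

(ii) Let $A_1=1$ and $A_i=n^{-1/2}$ for $i\ge2$. For the sampling of Theorem 3.2 and the vector (5), we have $\chi\ge n/4$ and $T\le30V/(\sqrt\chi\,\mu)$.

Part (i) improves (3) by a factor of order $\log(2/p)$ for all convex losses and all strongly convex regularizers. By Theorem 4.1, no larger improvement is possible. Part (ii) shows that $\sqrt\chi$ cannot be replaced by a smaller power of $\chi$.

### 4.3 SAGA-AS vs Quartz on quadratic problems

Let $m=1$ and use the default vector. Call a composite problem *quadratic* if the losses have degree at most two and $\psi$ is a quadratic function, possibly restricted to an affine subspace. Write $T_{\rm quad}$ for the complexity on this class.

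**Theorem 4.3.** Suppose that $p_i\le1/32$ for all $i$ and that $\mathbb P(i,j\in S)\le2p_ip_j$ for all $i\ne j$. Let $\Lambda:=\max\{\mu,\ L,\ \max_i\|A_i\|^2/p_i\}$. Then the stepsize $\alpha=1/(32\Lambda)$ gives
$$T_{\rm quad}\le\max\{2/p,\ 1+16\Lambda/\mu\}.$$

So on quadratics, bounded pairwise correlations give the rate of independent sampling. On general problems they do not.

**Theorem 4.4.** For every prime $q\ge37$ there are a data matrix and a sampling with $n=q^3$, $d=q^2$, $p_i=1/q$ and $q^2(q-1)\le V\le q^3$ such that, for all $0<\mu\le q$,
$$T_{\rm quad}\le\frac{17q^2}\mu,\qquad T\ge\frac{q^3}{25000\,\mu}.$$
This gap has the largest possible order: $T\le(33/p)\,T_{\rm quad}$ for every data matrix and every proper sampling.

**Remark 4.5.** Like (3), our results concern constant stepsizes and errors in expectation. We have not optimized the numerical constants. We leave open whether Theorem 4.1 holds with $\psi=\frac\mu2\|\cdot\|^2$ when nonquadratic losses are allowed.

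---

# Supplementary Material

In one-step inequalities we omit $k$, mark the next iterate by $+$, and condition on the current state. We write
$$\hat x=x-x^*,\qquad \hat y=y-y^*,\qquad \hat z=z-y^*,\qquad\text{where }y_i^*=\nabla\phi_i(A_i^\top x^*).$$
When $m=1$, the columns of $A$ are denoted by $a_i$.

## A Proof of Proposition 2.2

Put $\Gamma:=\langle A^\top\hat x,\hat y\rangle$. Cocoercivity gives $\Gamma\ge\|\hat y\|^2$. Let $s=1+\alpha\mu$ in the composite case and $s=1$ in the smooth case. The proximal map is $1/s$-Lipschitz, and
$$g-\nabla f(x^*)=AW\hat y-A(W-I)\hat z.$$
A variance is at most the corresponding second moment, so
$$s^2\,\mathbb E\|\hat x^+\|^2\le\|\hat x\|^2-2\alpha\Gamma+2\alpha^2\mathbb E\|AW\hat y\|^2+2\alpha^2\mathbb E\|AW\hat z\|^2.\tag{6}$$

Let $Q=\sum_i\|\hat z_i\|^2/p_i$. Then $\mathbb EQ^+=Q-\|\hat z\|^2+\|\hat y\|^2$ and $\|\hat z\|^2\ge pQ$. For $\alpha=1/(8V)$ and $\Psi=s^2\|\hat x\|^2+\frac\alpha2Q$, we obtain
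$$\mathbb E\Psi^+\le\|\hat x\|^2-\alpha\Gamma+\frac\alpha2\Big(1-\frac p2\Big)Q.$$
In the composite case, $\Psi$ therefore contracts by the factor $\max\{(1+\alpha\mu)^{-2},1-p/2\}$. In the smooth case $\Gamma\ge\mu\|\hat x\|^2$, and the factor is $\max\{1-\alpha\mu,1-p/2\}$. The claim follows from
$$\frac1{1-(1+t)^{-2}}\le1+\frac1{2t}\qquad(t>0).\tag{7}$$
∎

## B Lower Bounds: Proofs of Theorems 4.1, 3.1 and 3.2

### B.1 Lemmas

In these lemmas $m=1$ and $A\neq0$, and zero columns are allowed. For $D=\operatorname{Diag}(D_1,\dots,D_n)$ with $0\le D_i\le1$, define
$$H:=ADA^\top,\qquad M:=AWDA^\top,\qquad\nu:=\|\mathbb EM^2\|=\max_{\|e\|=1}\mathbb E\|Me\|^2.$$
Thus $M$ is a random symmetric matrix with mean $H$. The first lemma shows that the worst vector in the ESO can be imitated by a primal vector.

**Lemma B.1.** There are such a matrix $D$ and a number $\ell\ge pV/\chi$ with
$$H\preceq\ell I\qquad\text{and}\qquad\nu\ge\frac{V\ell}{2\pi N}.$$

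*Proof.* Let $h$ be a unit top eigenvector of the positive semidefinite matrix $\mathbb E[WA^\top AW]$. Then
$$\mathbb E\|AWy\|^2\ge V\langle h,y\rangle^2\qquad\text{for all }y\in\mathbb R^n.\tag{8}$$
Changing the signs of columns affects neither $H$ nor $M$, so we may assume $h\ge0$. For $t>0$ define
$$F(t):=\max\Big\{\sum_iD_ih_i^2:\ 0\le D_i\le1,\ \sum_iD_ia_ia_i^\top\preceq tI\Big\}.$$
The program is strictly feasible. Semidefinite duality therefore gives
$$F(t)=\min_{X\succeq0}\Big\{t\operatorname{tr}X+\sum_i\big(h_i^2-a_i^\top Xa_i\big)_+\Big\},\tag{9}$$
and the minimum is attained.

*Choosing a level.* If $D$ attains $F(t)$, then (8) gives
$$VF(t)^2\le\mathbb E\|AD^{1/2}WD^{1/2}h\|^2\le t\sum_iD_ih_i^2\,\mathbb Ew_i^2\le\frac{t\chi}pF(t).$$
Hence $F(t_0)\le1/2$ for $t_0=pV/(2\chi)$. On the other hand, $2^Nt_0\ge V\ge L$, so $F(2^Nt_0)=1$. Consequently there is $t\ge t_0$ with
$$\delta:=F(2t)-F(t)\ge\frac1{2N}.$$

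*Combining two levels.* Let $X$ solve (9) at $t$, and let $D'$ attain $F(2t)$. Put $\sigma_i=(a_i^\top Xa_i)^{1/2}$. Since
$$h_i\sigma_i\ge\min\{h_i^2,\sigma_i^2\}=h_i^2-(h_i^2-\sigma_i^2)_+$$
and $0\le D_i'\le1$, we have
$$\sum_iD_i'h_i\sigma_i\ge F(2t)-\big(F(t)-t\operatorname{tr}X\big)=\delta+t\operatorname{tr}X\ge2\sqrt{\delta t\operatorname{tr}X}.$$
The left side is at least $\delta>0$, so $X\ne0$.

*Rounding.* For $\xi\sim\mathcal N(0,X)$ we have $\mathbb E(a_i^\top\xi)_+=\sigma_i/\sqrt{2\pi}$ and $\mathbb E\|\xi\|\le\sqrt{\operatorname{tr}X}$. By positive homogeneity, some unit vector $e$ satisfies
$$\sum_iD_i'h_i(a_i^\top e)_+\ge\sqrt{2\delta t/\pi}.$$
Set $D_i=D_i'1_{(a_i^\top e>0)}$ and $\ell=2t$. Then $H\preceq\ell I$ and $\ell\ge pV/\chi$. Applying (8) to $y=DA^\top e$ gives
$$\nu\ge\mathbb E\|Me\|^2\ge\frac{2V\delta t}\pi\ge\frac{V\ell}{2\pi N}.$$
∎

Let $\Pi_K$ denote the projection onto a closed convex cone $K$. Moreau's decomposition gives $\|\Pi_Kv\|^2=\|v\|^2-\operatorname{dist}(v,K)^2$, and also $\|\Pi_Kv\|\ge\langle v,u\rangle$ for every unit vector $u\in K$.

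If $x\in K$, then $x+\Pi_K\xi\in K$, so $\operatorname{dist}(x+\xi,K)\le\operatorname{dist}(\xi,K)$. Therefore
$$\|\Pi_K(x+\xi)\|^2\ge\|x\|^2+2\langle x,\xi\rangle+\|\Pi_K\xi\|^2\qquad(x\in K,\ \xi\in\mathbb R^d).\tag{10}$$

**Lemma B.2.** If $\nu>0$, there is a set $K$, either a line through the origin or a circular cone, such that
$$\mathbb E\|\Pi_K(-Mx)\|^2\ge\frac\nu{144}\|x\|^2\qquad\text{for all }x\in K.$$
If $d=1$, one can take $K=\mathbb R$.

*Proof.* Scale $M$ so that $\nu=1$, and write $\|\cdot\|_{L^2}$ for the root mean square norm. If some unit vector $u$ has $\|u^\top Mu\|_{L^2}\ge1/12$, take $K=\mathbb Ru$. This always happens when $d=1$.

Otherwise, the identity
$$4u^\top Mv=(u+v)^\top M(u+v)-(u-v)^\top M(u-v)$$
and the parallelogram law give $\|u^\top Mv\|_{L^2}\le1/12$ for all unit vectors $u,v$. Choose a unit vector $e$ with $\|Me\|_{L^2}=1$. Put $\vartheta=\pi/8$ and
$$K=\{x:\langle x,e\rangle\ge\|x\|\cos\vartheta\}.$$
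For a unit vector $x\in K$, the triangle inequality gives $\|Mx\|_{L^2}\ge\cos\vartheta-\sin\vartheta$.

Write any $\xi\in\mathbb R^d$ as $\xi_0e+\xi_1u$, where $u\perp e$ is a unit vector and $\xi_1\ge0$. Testing against $e\cos\vartheta+u\sin\vartheta\in K$ yields
$$\|\Pi_K\xi\|\ge\xi_0\cos\vartheta+\xi_1\sin\vartheta\ge\|\xi\|\sin\vartheta-|\xi_0|(\sin\vartheta+\cos\vartheta).$$
Taking $\xi=-Mx$, we conclude that
$$\|\Pi_K(-Mx)\|_{L^2}\ge\sin\vartheta\,(\cos\vartheta-\sin\vartheta)-\frac{\sin\vartheta+\cos\vartheta}{12}>0.207-0.109>\frac1{12}.$$
∎

The next lemma shows that the gradient table cannot cancel this noise.

**Lemma B.3.** Suppose that $H\preceq\ell I$, $\nu>0$ and $0\le\mu\le\sqrt\chi\,\ell$. Let $\phi_i(t)=D_it^2/2$, and let $\psi$ be $\frac\mu2\|\cdot\|^2$ restricted to the set $K$ of Lemma B.2. Start from $x^0\in K$ and $z^0=0$. If
$$\eta:=\frac\alpha{1+\alpha\mu}\ge\frac{1728\sqrt\chi\,\ell}\nu,\tag{11}$$
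then $\mathbb E\|x^k\|^2\ge(1+\eta\sqrt\chi\,\ell)^k\|x^0\|^2$ for all $k\ge0$.

*Proof.* Let $B=AD^{1/2}$, so that $\|B\|^2\le\ell$. The table has the form $z=D^{1/2}u$, where $u^0=0$ and $u^+=u+I_S(B^\top x-u)$. The iteration becomes
$$g=Mx-B(W-I)u,\qquad x^+=\frac{\Pi_K(x-\alpha g)}{1+\alpha\mu}\in K.$$
For $Q=\sum_iu_i^2/p_i$ we have
$$\mathbb EQ^+\le Q+\ell\|x\|^2,\qquad\mathbb E\|B(W-I)u\|^2\le\chi\ell Q.\tag{12}$$
Nonexpansiveness gives $\|\Pi_K(-Mx)\|\le\|\Pi_K(-g)\|+\|B(W-I)u\|$. Hence, by Lemma B.2,
$$\mathbb E\|\Pi_K(-g)\|^2\ge\frac\nu{288}\|x\|^2-\chi\ell Q.$$
Apply (10) with $\xi=-\alpha g$. Since $\mathbb Eg=Hx$ and $(1+\alpha\mu)^{-1}=1-\eta\mu$, we get
$$\mathbb E\|x^+\|^2\ge\Big(1-2\eta\mu-2\eta\ell+\frac{\eta^2\nu}{288}\Big)\|x\|^2-\eta^2\chi\ell Q.$$
By (11), $\eta^2\nu/288\ge6\eta\sqrt\chi\,\ell$. As $\mu$ and $\ell$ are both at most $\sqrt\chi\,\ell$, the coefficient of $\|x\|^2$ is at least $1+2\eta\sqrt\chi\,\ell$.

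Now define $\Phi:=\|x\|^2-\eta\sqrt\chi\,Q$. Using (12),
$$\mathbb E\Phi^+\ge(1+\eta\sqrt\chi\,\ell)\|x\|^2-(\eta\sqrt\chi+\eta^2\chi\ell)Q=(1+\eta\sqrt\chi\,\ell)\,\Phi.$$
The lemma follows from $\Phi^0=\|x^0\|^2$ and $\Phi^k\le\|x^k\|^2$. ∎

Small stepsizes are handled by the *trivial problem*, in which $\phi_i\equiv0$ and $\psi=\frac\mu2\|\cdot\|^2$. For $z^0=0$, its iterates are $x^k=(1-\eta\mu)^kx^0$. If (11) fails, then
$$(1-\eta\mu)^2\ge1-2\eta\mu\ge1-\frac{3456\sqrt\chi\,\ell\mu}\nu.\tag{13}$$

### B.2 Proof of Theorem 4.1

*The term $1/p$.* Choose $j$ with $p_j=p$ and $b\in\mathbb R^m$ with $A_jb\ne0$. Let $\phi_j(t)=\langle b,t\rangle$, let the other losses vanish, and let $\psi=\frac\mu2\|\cdot\|^2$. Then $x^*=-A_jb/\mu\neq0$. Started from $x^0=0$ and $z^0=0$, the method does not move until $j$ is sampled. Hence, for every $\alpha$,
$$\mathbb E\|x^k-x^*\|^2\ge(1-p)^k\|x^0-x^*\|^2.$$
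This proves the theorem if $T_0=1/p$. From now on assume $T_0>1/p$, which implies $\mu\le pV/\sqrt\chi$.

*Reduction to $m=1$.* Take a unit vector attaining $V$, and write its blocks as $h_ib_i$ with $h_i\ge0$ and $\|b_i\|=1$. Put $a_i=A_ib_i$. Losses that depend only on $\langle b_i,t\rangle$ reproduce SAGA-AS for the columns $a_i$. The parameter $V$ of these columns is a maximum over a subspace that contains the chosen maximizer, so it is unchanged.

*The second term.* Take $D$ and $\ell$ from Lemma B.1. Then $\mu\le pV/\sqrt\chi\le\sqrt\chi\,\ell$. If (11) holds, the problem of Lemma B.3, whose solution is $x^*=0$, has $\mathbb E\|x^k\|^2\ge\|x^0\|^2$ for any nonzero $x^0\in K$. If (11) fails, the trivial problem satisfies (13), and
$$\frac{3456\sqrt\chi\,\ell\mu}\nu\le\frac{6912\,\pi\sqrt\chi\,N\mu}V\le\frac1{T_0}.$$
None of the three problems depends on $\alpha$. ∎

### B.3 Proof of Theorem 3.1

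The assumption on $\mu$ gives $V/\mu\ge3/p$, so the upper bound follows from Proposition 2.2.

For the lower bound, apply Lemma B.1 to the scalars $a_i=\sqrt{L_i}$, which have the same $V$. Now $H=\sum_iD_iL_i$ is a number, and Minkowski's inequality gives $\nu\le\chi H^2/p$. Therefore
$$H^2\ge\frac{pV\ell}{2\pi N\chi}\ge\frac{p^2V^2}{2\pi N\chi^2}\ge\mu^2.$$
Thus $\mu\le H\le L=\sum_iL_i$. Define
$$f_i(x)=\frac{L_i}2\Big(D_ix_1^2+\frac\mu L\sum_{j\ge2}x_j^2\Big).$$
Each $f_i$ is convex and $L_i$-smooth, and $f$ is $\mu$-strongly convex.

Start from $x^0=(1,\dots,1)$ and $z^0=0$. The first coordinate follows the iteration of Lemma B.3 with $K=\mathbb R$ and with zero regularization. It therefore diverges in mean square if $\alpha\ge1728\sqrt\chi\,\ell/\nu$.

For smaller $\alpha$, unbiasedness gives $\mathbb Ex_2^k=(1-\alpha\mu)^k$. By Jensen's inequality,
$$r(\alpha)\ge(1-\alpha\mu)^2\ge1-\frac{3456\sqrt\chi\,\ell\mu}\nu.$$
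Hence
$$T_{\rm sm}\ge\frac\nu{3456\sqrt\chi\,\ell\mu},\tag{14}$$
and Lemma B.1 completes the proof. ∎

### B.4 Proof of Theorem 3.2

Here $p\ge1/2$ and $L\le2$. For the default vector, (4) gives $V\le4$, and Proposition 2.2 gives $T_{\rm sm}\le33/\mu$.

Formula (5) becomes $\theta_C^i=n/|C|$. Thus $\mathbb Ew_i^2=(n+1)/2$ and $\chi=p(n+1)/2$. Take
$$f_1(x)=\tfrac12x_1^2+\tfrac\mu2\sum_{j\ge2}x_j^2,\qquad f_i\equiv0\quad(i\ge2).$$
The argument leading to (14) applies with $\ell=1$ and $\nu=(n+1)/2\ge\chi$. It gives $T_{\rm sm}\ge\sqrt\nu/(3456\mu)\ge\sqrt n/(5000\mu)$. ∎

## C Sharpness: Proof of Theorem 4.2

### C.1 Proof of part (i)

Put $u_i=i^{-1/2}$. Then $p_i=(1-1/n+u_i)/n\in[1/n,2/n]$. Test the definition of $V$ with $h=u/\|u\|$, keep only the contribution of the independent batch, and apply Jensen's inequality:
$$V\ge\frac1n\Big(\frac n2\Big)^2\|u\|^2\ge\frac{n\ln n}4.$$

For $h\in\mathbb R^n$ define $[h]:=\sum_iu_i|h_i|$ and $R(h):=2\|h\|^2+[h]^2$. Conditioning on the type of batch gives
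$$\mathbb E(AWh)^2\le n^2\,\mathbb E\Big(\sum_{i\in S}|h_i|\Big)^2\le nR(h).\tag{15}$$

*Fresh gradients.* The losses are convex and $1$-smooth, so $\hat y_i=t_i\hat x$ for some $t_i\in[0,1]$. Let $\tau=\sum_it_i$, so that $\Gamma=\tau\hat x^2$. For fixed $\tau$, the sum $\sum_iu_it_i$ is largest when the first coordinates are filled first. Hence
$$\sum_iu_it_i\le\int_0^\tau s^{-1/2}\,ds=2\sqrt\tau.$$
It follows that $[\hat y]^2\le4\Gamma$, and so $R(\hat y)\le6\Gamma$.

*Stored gradients.* Write $Y=[\hat y]$ and $Z=[\hat z]$. Then $Z^+=Z+a-b$, where
$$a=\sum_{i\in S}u_i|\hat y_i|\in[0,Y],\qquad b=\sum_{i\in S}u_i|\hat z_i|\in[0,Z].$$
We have $(a-b)^2\le Ya+Zb$, $\mathbb Ea\le2Y/n$ and $\mathbb Eb\ge Z/n$. Using $4ZY\le Z^2/2+8Y^2$,
$$\mathbb E(Z^+)^2\le Z^2+(2Z+Y)\,\mathbb Ea-Z\,\mathbb Eb\le\Big(1-\frac1{2n}\Big)Z^2+\frac{10}nY^2.$$
Also $\mathbb E\|\hat z^+\|^2\le(1-\frac1n)\|\hat z\|^2+\frac2n\|\hat y\|^2$. Together these give
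$$\mathbb ER(\hat z^+)\le\Big(1-\frac1{2n}\Big)R(\hat z)+\frac{10}nR(\hat y).\tag{16}$$

*Contraction.* Let $\Psi=(1+\alpha\mu)^2\hat x^2+8\alpha^2n^2R(\hat z)$. Combining (6), (15), (16) and $R(\hat y)\le6\Gamma$,
$$\mathbb E\Psi^+\le\hat x^2-\alpha(2-492\alpha n)\Gamma+\Big(1-\frac1{4n}\Big)8\alpha^2n^2R(\hat z).$$
For $\alpha=1/(250n)$ the middle term is nonpositive. By (7),
$$T\le\max\{4n,\ 1+125n/\mu\}\le126n/\mu.$$
∎

### C.2 Proof of part (ii)

We first prove a bound that holds for all data and samplings:
$$T\le\max\Big\{\frac4p,\ 1+\frac{10\sqrt{VL}}{p\mu}\Big\}.\tag{17}$$
Let $\Delta=x^+-x$. The proximal subproblem is $(\mu+1/\alpha)$-strongly convex. Compare its values at $x^+$ and $x^*$, and use $P(x^+)\ge P(x^*)$ together with
$$f(x^+)\le f(x^*)+\langle\nabla f(x),\hat x^+\rangle+\tfrac L2\|\Delta\|^2.$$
This gives
$$(1+\alpha\mu)\|\hat x^+\|^2\le\|\hat x\|^2-(1-\alpha L)\|\Delta\|^2+2\alpha\langle\nabla f(x)-g,\hat x^+\rangle.$$
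The error $g-\nabla f(x)=A(W-I)(y-z)$ has mean zero and second moment at most $V\|y-z\|^2$. In expectation we may therefore replace $\hat x^+$ by $\Delta$ in the last term. Young's inequality gives
$$(1+\alpha\mu)\,\mathbb E\|\hat x^+\|^2\le\|\hat x\|^2-\big(\tfrac12-\alpha L\big)\mathbb E\|\Delta\|^2+2\alpha^2V\|y-z\|^2.$$

Next, $\mathbb E\|y-z^+\|^2\le(1-p)\|y-z\|^2$ and $\|y^+-y\|^2\le L\|\Delta\|^2$. Young's inequality with parameter $p/2$ gives
$$\mathbb E\|y^+-z^+\|^2\le\Big(1-\frac p2\Big)\|y-z\|^2+\frac{3L}p\mathbb E\|\Delta\|^2.$$
Take $\alpha=p/(10\sqrt{VL})$, so that $\alpha L+24\alpha^2VL/p^2\le1/2$. Then
$$\Psi=(1+\alpha\mu)\|\hat x\|^2+\frac{8\alpha^2V}p\|y-z\|^2$$
contracts in expectation by the factor $\max\{(1+\alpha\mu)^{-1},1-p/4\}$. This proves (17).

In the example, $p\ge1/2$ and $L\le2$. By Section B.4, $V\ge\mathbb Ew_1^2\ge\chi\ge n/4$. Hence $1\le\sqrt V\le V/\sqrt\chi$, and (17) gives $T\le30V/(\sqrt\chi\,\mu)$. ∎

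## D Quadratic Problems: Proofs of Theorems 4.3 and 4.4

### D.1 Proof of Theorem 4.3

Let $D_i=\phi_i''\in[0,1]$. The proximal map is affine, and its linear part $R$ is symmetric with $\|R\|\le(1+\alpha\mu)^{-1}$. The second moment of $(\hat x,\hat z)$ therefore evolves by a linear operator. By (7), it suffices to bound the spectral radius of this operator by
$$\rho:=\max\{(1+\alpha\mu)^{-2},\ 1-p/2\}.$$
The spectral radius is continuous in $D$, so we may assume that all $D_i>0$.

*Change of variables.* Put $c=1/32$, $\mathbf P=\operatorname{Diag}(p_i)$ and $\|v\|_{\mathbf P}^2=v^\top\mathbf Pv$. Define
$$C=\sqrt\alpha\,AD^{1/2}\mathbf P^{-1/2},\qquad\zeta=\sqrt\alpha\,\mathbf P^{-1/2}D^{-1/2}\hat z,\qquad\Xi=I_S-\mathbf P.$$
By the choice of $\alpha$, every column of $C$ has squared norm at most $c$. Also $\|C\mathbf PC^\top\|\le c$ and $\alpha\mu\le c$. The state $s=(\hat x,\zeta)$ satisfies $s^+=(J+U\Xi G^\top)s$, where
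$$J=\begin{pmatrix}R(I-C\mathbf PC^\top)&0\\ \mathbf PC^\top&I-\mathbf P\end{pmatrix},\qquad U=\begin{pmatrix}-RC\\ I\end{pmatrix},\qquad G=\begin{pmatrix}C\\ -I\end{pmatrix}.$$
Since $\mathbb E\,\Xi=0$, the second-moment operator is
$$\mathcal T(\Sigma)=J\Sigma J^\top+U\,\mathbb E[\Xi G^\top\Sigma G\,\Xi]\,U^\top.$$

*Two deterministic inequalities.* We claim that every vector $s=(x,\zeta)$ satisfies
$$\|Js\|^2+(1+3c)\|G^\top s\|_{\mathbf P}^2\le\rho\|s\|^2,\tag{18}$$
$$\|J^\top s\|^2+(1+3c)\|U^\top s\|_{\mathbf P}^2\le\rho\|s\|^2.\tag{19}$$

For (18), put $v=C^\top x$. The first block of $Js$ has squared norm at most
$$\frac{\|x\|^2-(2-c)\|v\|_{\mathbf P}^2}{(1+\alpha\mu)^2}\le\rho\|x\|^2-\tfrac54\|v\|_{\mathbf P}^2.$$
The remaining terms contribute, for each $i$,
$$\begin{aligned}
\big((1-p_i)\zeta_i+p_iv_i\big)^2+(1+3c)p_i(v_i-\zeta_i)^2
&=(1-p_i)\zeta_i^2+p_iv_i^2+p_i(3c+p_i)(v_i-\zeta_i)^2\\
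&\le\big(1-\tfrac34p_i\big)\zeta_i^2+\tfrac54p_iv_i^2.
\end{aligned}$$
Summing proves (18).

For (19), put $v=C^\top Rx$. Then $J^\top s=\big(Rx-C\mathbf P(v-\zeta),\ (I-\mathbf P)\zeta\big)$ and $U^\top s=\zeta-v$. Expanding the square bounds the left side of (19) by
$$\|Rx\|^2-\|v\|_{\mathbf P}^2+\|\zeta\|_{\mathbf P}^2+4c\|v-\zeta\|_{\mathbf P}^2+\|(I-\mathbf P)\zeta\|^2.$$
This is at most $\|Rx\|^2+\sum_i(1-\frac34p_i+p_i^2)\zeta_i^2\le\rho\|s\|^2$, which proves (19).

*The noise term.* Let $Y$ and $\Sigma$ be symmetric. Put $b_Y=\|\mathbf P^{1/2}U^\top Y\|_F$ and $b_\Sigma=\|\mathbf P^{1/2}G^\top\Sigma\|_F$. The noise contributes
$$\sum_{i,j}\mathbb E[\Xi_{ii}\Xi_{jj}]\,(U^\top YU)_{ij}\,(G^\top\Sigma G)_{ij}$$
to $\langle Y,\mathcal T(\Sigma)\rangle$.

The columns of $U$ and $G$ have squared norm at most $1+c$, and $\mathbb E\,\Xi_{ii}^2\le p_i$. By Cauchy–Schwarz, the diagonal terms sum to at most $(1+c)b_Yb_\Sigma$.

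For $i\ne j$, the hypothesis gives $|\mathbb E[\Xi_{ii}\Xi_{jj}]|\le p_ip_j$. Both $\|U\mathbf P^{1/2}\|^2$ and $\|G\mathbf P^{1/2}\|^2$ are at most $2c$. Hence the off-diagonal terms sum to at most
$$\|\mathbf P^{1/2}U^\top YU\mathbf P^{1/2}\|_F\,\|\mathbf P^{1/2}G^\top\Sigma G\mathbf P^{1/2}\|_F\le2c\,b_Yb_\Sigma.$$

Altogether,
$$\langle Y,\mathcal T(\Sigma)\rangle\le\|J^\top Y\|_F\|J\Sigma\|_F+(1+3c)b_Yb_\Sigma\le\rho\|Y\|_F\|\Sigma\|_F.$$
The last step uses Cauchy–Schwarz, followed by (18) for the columns of $\Sigma$ and (19) for the columns of $Y$. Thus $\mathcal T$ has norm at most $\rho$ on symmetric matrices with the Frobenius norm. ∎

### D.2 Proof of Theorem 4.4

*Construction.* Index the examples by the $q^3$ polynomials $\varphi$ of degree at most two over $\mathbb F_q$. Index the features by pairs $(s,t)\in\mathbb F_q^2$, and set
$$a_\varphi(s,t)=1_{(\varphi(s)=t)}-\frac1q.$$
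To sample, draw $(s,t)$ uniformly and let $S=\{\varphi:\varphi(s)=t\}$. Every inclusion probability is $1/q$. Distinct polynomials agree in at most two points, so $\mathbb P(\varphi,\varphi'\in S)\le2/q^2$.

The values of a uniformly random polynomial at two distinct points are independent and uniform. It follows that
$$\|a_\varphi\|^2=q-1,\qquad\sum_\varphi a_\varphi=0,\qquad AA^\top=q^2\Pi,$$
where $\Pi$ is the orthogonal projection onto the vectors whose sum over $t$ vanishes for each $s$.

*Quadratic problems.* Theorem 4.3 applies with $\Lambda=q^2$. Since $\mu\le q$, it gives
$$T_{\rm quad}\le\max\{2q,\ 1+16q^2/\mu\}\le17q^2/\mu.$$

*The parameter $V$.* Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and let $e_{(s,t)}$ be a coordinate vector of $\mathbb R^d$. When $(s,t)$ is drawn,
$$AW\mathbf 1=q\sum_\varphi\Big(a_\varphi(s,t)+\frac1q\Big)a_\varphi=q^3\,\Pi e_{(s,t)}.$$
Thus $a_\varphi^\top AW\mathbf 1=q^2(q-1)$ whenever $\varphi\in S$. Since $\mathbb Ew_\varphi=1$, the vector $\mathbf 1$ is an eigenvector of $\mathbb E[WA^\top AW]$ with eigenvalue $q^2(q-1)$. Together with (4), this gives $q^2(q-1)\le V\le q^3$. It also gives
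$$\mathbb E\|AWy\|^2\ge\frac{q-1}q\,\langle\mathbf 1,y\rangle^2\qquad\text{for all }y\in\mathbb R^n.\tag{20}$$

*Constrained problems.* For a standard Gaussian vector $\xi\in\mathbb R^{q^2}$,
$$\mathbb E\sum_\varphi(a_\varphi^\top\xi)_+=q^3\sqrt{\frac{q-1}{2\pi}},\qquad\mathbb E\|\xi\|\le q.$$
So some unit vector $e$ satisfies $\sum_\varphi(a_\varphi^\top e)_+\ge q^2\sqrt{(q-1)/(2\pi)}$. Set $D_\varphi=1_{(a_\varphi^\top e>0)}$. Then $H\preceq q^2I$, and (20) with $y=DA^\top e$ gives
$$\nu\ge\frac{q^3(q-1)^2}{2\pi}\ge\frac{q^5}7.$$
Lemma B.3 and (13), with $\ell=q^2$ and $\chi=1$, now yield
$$T\ge\frac\nu{3456\,q^2\mu}\ge\frac{q^3}{25000\,\mu}.$$

*The gap cannot be larger.* For arbitrary data and sampling, take $\phi_i(t)=t^2/2$ and $\psi=\frac\mu2\|\cdot\|^2$. Let $x^0$ be a top eigenvector of $AA^\top$. Then
$$\mathbb Ex^k=\big(1-\eta(L+\mu)\big)^kx^0,$$
so convergence requires $\eta<2/L$. For such stepsizes, the trivial problem gives $r(\alpha)\ge1-4\mu/L$. Hence $T_{\rm quad}\ge\max\{1,L/(4\mu)\}$. By Proposition 2.2 and (4),
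$$T\le\max\Big\{\frac2p,\ 1+\frac{8L}{p\mu}\Big\}\le\frac{33}p\,T_{\rm quad}.$$
∎
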